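# CONSTRAINED OPEN MAPPING THEOREMS WITH EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Open mapping theorems are proved for a Lipschitz mapping from a closed constraint set into a Banach space $Y$ when the infinitesimal hypothesis is known only outside an exceptional set, which may be dense. This can be any set of zero $s$-dimensional Hausdorff measure, $0<s\le\dim Y-1$, subject to two conditions on its closure: the constraint is $s$-thick there, and at non-exceptional points the hypothesis holds at all small scales. The rate of openness is unchanged. For hypotheses of Gâteaux type we also require that $Y$ be Asplund, that the first-order error vanish, or that the exceptional set be closed. The theorem of Bian and Webb for closed constraints is the case of an empty exceptional set. The bound on $s$ is sharp, and neither condition on the closure can be omitted. Applications to controllability and to porosity are given.

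## 1. *Introduction*

Open mapping theorems turn infinitesimal information into the solvability of equations, and their constrained versions lead to controllability with restricted controls. Bian and Webb [**3**, Theorem 3.2] proved such a theorem for a Lipschitz mapping $f$ and an arbitrary closed constraint $K$. They assume that, at every point of $K$ near the reference point, $f$ has an approximate inverse derivative compatible with the contingent cone of $K$.

Many results of this kind are now available; see Cibulka [**4**], Cibulka, Fabian and Ioffe [**6**], Cibulka and Fabian [**5**], Dontchev, Quincampoix and Zlateva [**7**] and Ekeland [**9**]. The most general is the metric criterion of Fabian and Preiss [**10**] and Ioffe [**12**], which is also necessary (for slopes, see Azé and Corvellec [**1**]). The pointwise criteria in these papers make a demand at *every* nearby point, since any of them might be the one that Ekeland's principle selects.

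Exceptional points have been allowed in other settings. Pourciau [**14**] ignores a Lebesgue null set, but needs all convex combinations of limiting Jacobians to be surjective. Titus and Young [**17**] and Saint Raymond [**15**] obtain openness, without a rate or a constraint, for $C^1$ mappings on finite-dimensional domains under conditions on the critical set.

In this paper we show that, for Lipschitz mappings, the metric criterion need only be verified almost everywhere (Theorem 3.4). One may ignore a set $E$ with $\mathcal H^s(E)=0$, where $0<s\le\dim Y-1$, if $K$ is $s$-thick on $\bar E$ and the criterion holds on $\bar E\setminus E$ with a margin, at all small scales and uniformly in the direction. Convex sets of dimension at least $s$ are always $s$-thick. The set $E$ need not be closed or $\sigma$-compact. We know of no earlier criterion of this kind.

We deduce that the theorem of Bian and Webb survives the removal of such a set, with the same constant (Theorem 3.8). On $\bar E\setminus E$ the contingent cone is replaced by the adjacent cone, and an example shows that this change is necessary. No uniformity in the direction is needed here, but we assume that $Y$ is Asplund (for instance, reflexive), that the error constants vanish, or that $E$ is closed. We do not know whether this last assumption can be dropped in general. It is not needed for Gâteaux derivatives and convex constraints (Corollary 3.10). Lipschitz continuity is used throughout, so the theorems for merely closed or continuous mappings in [**3**, **9**] are not superseded.

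The proof moves the points supplied by Ekeland's principle away from a fixed cover of $E$, one scale after another. It borrows two standard tools from analysis on metric spaces: a maximal function estimate, and averaging over families of segments in the manner of Semmes [**16**]; see also [**11**]. The applications concern constrained controllability and the porous points of thick sets.

## 2. *Preliminaries*

Throughout, $X$ and $Y$ are real Banach spaces. We write $B_Y$ for the open unit ball, $S_Y$ for the unit sphere, and $B_Y(y,r)=y+rB_Y$. For $x\in K\subset X$, the contingent and adjacent cones are

$$T_K(x)=\Big\{v:\liminf_{t\downarrow0}\frac{\operatorname{dist}(x+tv,K)}t=0\Big\},\qquad T^\flat_K(x)=\Big\{v:\lim_{t\downarrow0}\frac{\operatorname{dist}(x+tv,K)}t=0\Big\}.$$

If $K$ is convex, they coincide and are convex. Following [**3**], we call $\Gamma(x):Y\to X$ a *$\gamma$-G inverse derivative* at $x$ of a mapping $f$ defined near $x$ if, for each $y\in Y$,

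$$\|f(x+t\Gamma(x)y)-f(x)-ty\|\le\gamma t\|y\|+o(t)\qquad(t\downarrow0).$$

Until Theorem 3.8, $(K,d)$ is any complete metric space, $U\subset K$ is open, and $f:K\to Y$ is Lipschitz with constant $l$. Open and closed balls of $K$ are written $B(x,r)$ and $B[x,r]$. The Hausdorff content $\mathcal H^s_\infty(A)$ is the infimum of $\sum(\operatorname{diam}A_j)^s$ over countable covers of $A$. It has the same null sets as the Hausdorff measure $\mathcal H^s$.

DEFINITION 2.1. The space $K$ is *$s$-thick* at $x$ if
$$\liminf_{r\downarrow0}r^{-s}\mathcal H^s_\infty(B[x,r])>0.$$
A set $E\subset U$ is *negligible* if it is empty or if, for some real $s$ with $0<s\le\dim Y-1$, we have $\mathcal H^s(E)=0$ and $K$ is $s$-thick at each point of $U\cap\bar E$.

REMARK 2.2. Thickness is a pointwise form of lower content regularity (see [**2**]). It is unaffected by a bi-Lipschitz change of metric, and so is negligibility. A convex set of dimension at least $s$ is $s$-thick at each of its points, as one sees by contracting a fixed simplex towards the point. Hence, if $K$ is convex and both $K$ and $Y$ are infinite-dimensional, every set of finite Hausdorff dimension is negligible. A connected space with more than one point is $1$-thick, because $d(x,\cdot)$ maps $B[x,r]$ onto $[0,r]$ for small $r$.

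DEFINITION 2.3. Let $c>0$. We say that $f$ *covers on $U$ at rate $c$* if
$$B_Y(f(x),cr)\subset f(B(x,r))\quad\text{whenever }B(x,r)\subset U.$$
For $x\in K$ and $y\in Y$, put
$$\Delta_c(x,y)=\inf_{x'\in K}\big\{c\,d(x,x')+\|f(x)+y-f(x')\|\big\}.$$
The point $x$ is *$c$-blocked by* $y\ne0$ if $\Delta_c(x,y)=\|y\|$. We then also say that $x$ is *$c$-blocked at scale* $\|y\|$, or simply *$c$-blocked*.

Part (c) of the next proposition is the criterion of [**10**, **12**] in this language.

PROPOSITION 2.4. (a) *We have $0\le\Delta_c(x,y)\le\|y\|$, and $\Delta_c$ is Lipschitz with constant $1$ in $y$ and $c+l$ in $x$. If $x$ is $c$-blocked by $y$, then it is $c'$-blocked by $\tau y$ for all $c'\ge c$ and $0<\tau\le1$.*

(b) *Given $x\in K$ and $p\in Y$, there is $\hat x\in K$ such that*
$$c\,d(x,\hat x)+\|p-f(\hat x)\|\le\|p-f(x)\|$$
*and either $f(\hat x)=p$ or $\hat x$ is $c$-blocked by $p-f(\hat x)$.*

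(c) *The mapping $f$ covers on $U$ at rate $c$ if and only if no point of $U$ is $a$-blocked for any $a<c$.*

*Proof.* The bounds in (a) are immediate. The last assertion follows from monotonicity in $c$ and from $\Delta_c(x,y)\le\Delta_c(x,\tau y)+(1-\tau)\|y\|$.

Let $V=\|p-f(\cdot)\|$. Ekeland's principle [**8**], in the form [**3**, Lemma 3.1], gives $\hat x$ with $V(\hat x)+c\,d(x,\hat x)\le V(x)$ and $V(\hat x)\le V(x')+c\,d(\hat x,x')$ for all $x'$. This is (b).

If $f$ covers at rate $c$, then $\Delta_a(x,y)\le(a/c)\|y\|$ for $x\in U$ and small $y$. By (a), $x$ is not $a$-blocked when $a<c$. Conversely, let $B(x,r)\subset U$ and $\|p-f(x)\|<cr$. Choose $a<c$ with $\|p-f(x)\|<ar$ and apply (b) with $a$. Then $\hat x\in B(x,r)$, so $\hat x$ is not $a$-blocked and $f(\hat x)=p$. □

The last definition isolates what we use about inverse derivatives.

DEFINITION 2.5. Let $M>0$ and $0\le\gamma<1$. The mapping $f$ is *$(M,\gamma)$-steerable* at $x$ if, for each $u\in S_Y$ and $\varepsilon>0$, and for all sufficiently small $t>0$, there is $x'\in K$ with
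$$d(x,x')\le(M+\varepsilon)t,\qquad\|f(x')-f(x)-tu\|\le(\gamma+\varepsilon)t.$$
It is *weakly $(M,\gamma)$-steerable* at $x$ if this is required only for some sequence $t\downarrow0$. The admissible $t$ may depend on $x$, $u$ and $\varepsilon$.

## 3. *Constrained open mapping theorems*

We begin with three lemmas. We then prove the metric form of the theorem, pass to hypotheses of Gâteaux type, and end the section with examples.

LEMMA 3.1. *Let $c,\rho>0$, $x\in K$ and $p,q\in Y$, with $\|p-f(x)\|\le\rho$. Then there is $x'\in K$ with $c\,d(x,x')\le\rho+\|q-p\|$ for which one of the following holds:*

(i) $\|q-f(x')\|\le\rho$;

(ii) *$x'$ is $c$-blocked at scale $\rho$ and $\operatorname{dist}(f(x'),[p,q])\le2\rho$.*

*Proof.* Divide $[p,q]$ by points $p=p_0,\dots,p_n=q$ into pieces of length at most $\rho$. Put $x_0=x$, and obtain $x_i$ from $x_{i-1}$ and $p_i$ by Proposition 2.4(b). Adding the resulting inequalities gives
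$$c\,d(x,x_i)+\|p_i-f(x_i)\|\le\rho+\|p_i-p\|.$$
If $\|p_i-f(x_i)\|\le\rho$ for every $i$, take $x'=x_n$. Otherwise, at the first index where this fails, $\rho<\|p_i-f(x_i)\|\le2\rho$, and $x'=x_i$ satisfies (ii). □

LEMMA 3.2. *Let $Y_0\subset Y$ be a subspace of finite dimension $m$, and let $0<s\le m-1$, $0<\theta\le1$ and $R>0$. Let $W,W'\subset R\bar B_{Y_0}$ be closed balls of $Y_0$ of radii at least $\theta R$. Choose $p\in W$ and $q\in W'$ independently and uniformly. Then $[p,q]$ meets a given closed ball of $Y$ of radius $r$ with probability at most $C_m\theta^{-m}(r/R)^s$, where $C_m=2\cdot12^m$.*

*Proof.* We may assume $r<R$. Let $n=\lceil R/r\rceil\le2R/r$. If the segment meets the ball, then one of the points $(1-\tau)p+\tau q$, with $\tau=1/n,\dots,n/n$, lies within $3r$ of its centre. It therefore lies in a fixed ball of $Y_0$ of radius $6r$.

One of $\tau$ and $1-\tau$ is at least $1/2$. Conditionally on the variable carrying the other coefficient, the point is uniformly distributed on a ball of radius at least $\theta R/2$. The probability in question is thus at most
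$$n\Big(\frac{12r}{\theta R}\Big)^m\le C_m\theta^{-m}\Big(\frac rR\Big)^{m-1}\le C_m\theta^{-m}\Big(\frac rR\Big)^s.\qquad\square$$

The next lemma says that one blocked point produces, at every much finer scale, too many blocked points to be hidden in a small family of balls.

LEMMA 3.3. *Let $0<s\le\dim Y-1$, $\kappa>0$, $l\ge1$ and $\frac12\le a<b\le1$. There is $\eta\in(0,1)$, depending only on $s,\kappa,l,a,b$, with the following property. Suppose that $z$ is $a$-blocked at scale $t$ and that $\mathcal H^s_\infty(B[z,r])\ge\kappa r^s$ for $0<r\le t$. Let $0<\rho\le\eta t$, and let $B_j=B[e_j,r_j]$ be countably many balls with*
$$r_j\ge\rho,\qquad\sum_jr_j^s\le\eta t^s.$$
*Then some point of $B[z,3t]\setminus\bigcup_jB_j$ is $b$-blocked at scale $\rho$.*

*Proof.* Let $m=\lceil s\rceil+1\le\dim Y$. Choose $\theta>0$, $\lambda\in(0,2^{-s}]$ and $\eta\in(0,\theta/2]$, in this order, so that
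$$\frac ab+(l+16)\theta<1,\qquad C_m2^m\big(20(l+2)\big)^s\lambda<\frac14,$$
$$\frac{10^s\eta}\lambda<\kappa\theta^s,\qquad C_m\Big(\frac2\theta\Big)^m(l+2)^s\eta<\frac14.$$
In particular $\theta<1/34$. Suppose that the conclusion is false.

First we choose a starting point. Let $\mu$ be the measure that places mass $r_j^s$ at $e_j$ for each $j$. Let $Z$ be the set of $x$ such that $\mu(B[x,r])>\lambda r^s$ for some $r>0$. These radii are bounded. By the covering theorem [**11**, Theorem 1.2], there is a disjoint family of such balls whose fivefold enlargements cover $Z$. The family is countable, since each ball has positive mass. Hence
$$\mathcal H^s_\infty(Z)\le10^s\mu(K)/\lambda<\kappa(\theta t)^s,$$
and we can fix $x\in B[z,\theta t]\setminus Z$.

For every $j$ we have $x\neq e_j$ and $r_j^s\le\lambda\,d(x,e_j)^s$, so $r_j\le d(x,e_j)/2$. If $B_j$ meets $B[x,r]$, it follows that $e_j\in B[x,2r]$. Therefore
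$$\sum\{r_j^s:B_j\cap B[x,r]\ne\varnothing\}\le\lambda(2r)^s\qquad(r>0).\tag{3.1}$$

Next we construct a polygon in $Y$. Let $z$ be $a$-blocked by $y$, with $\|y\|=t$, and let $Y_0\ni y$ be an $m$-dimensional subspace. Put $t_i=2^{-i}\theta t$, and let $n\ge1$ be the first index with $t_n\le\rho$. Define
$$W_i=t_i\bar B_{Y_0}\quad(0\le i\le n),\qquad W_{-1}=y+W_0.$$
Let $D_j$ be the closed ball of $Y$ with centre $f(e_j)-f(x)$ and radius $(l+2)r_j$.

For $0\le i<n$, let $G_i$ consist of the pairs $(p,q)\in W_{i+1}\times W_i$ such that $[p,q]$ meets some $D_j$ for which $B_j\cap B[x,10t_i]\ne\varnothing$. Let $G_{-1}$ consist of the pairs in $W_0\times W_{-1}$ whose segment meets any $D_j$. These are Borel sets, and each has probability less than $1/4$. For $i\ge0$ this follows from (3.1) and Lemma 3.2 with $R=t_i$ and ratio $1/2$. For $i=-1$ it follows from Lemma 3.2 with $R=2t$ and ratio $\theta/2$.

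Call $p\in W_{i+1}$ admissible if $\{q:(p,q)\in G_i\}$ has probability less than $1/2$, and regard all points of $W_{-1}$ as admissible. By Fubini's theorem, the inadmissible points of each ball have probability less than $1/2$. We can therefore choose, in turn, admissible points $p_n,p_{n-1},\dots,p_{-1}$ with
$$p_i\in W_i,\qquad(p_{i+1},p_i)\notin G_i.$$

Finally we lift the polygon to $K$. Starting from $x_n=x$, we find points $x_i$ with
$$\|f(x)+p_i-f(x_i)\|\le\rho.\tag{3.2}$$
This holds for $i=n$. Given $x_{i+1}$, obtain $x_i$ from Lemma 3.1, with $c=b$ and the segment $f(x)+[p_{i+1},p_i]$.

For $0\le i<n$ we have $\rho<t_i$, so $d(x_{i+1},x_i)\le2(\rho+\frac32t_i)\le5t_i$. By induction $d(x,x_i)\le10t_i$, and hence $d(z,x_i)\le11\theta t$. For $i=-1$ we get
$$d(z,x_{-1})\le11\theta t+(1+3\theta)t/b\le3t.\tag{3.3}$$

Suppose that alternative (ii) of Lemma 3.1 occurred at step $i$. By our supposition, $x_i$ would lie in some $B_j$. This ball meets $B[x,10t_i]$ if $i\ge0$. Since $\|f(x_i)-f(e_j)\|\le lr_j$ and $2\rho\le2r_j$, the segment $[p_{i+1},p_i]$ would meet $D_j$. This contradicts $(p_{i+1},p_i)\notin G_i$. Thus (3.2) holds at every step.

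In particular,
$$\|f(z)+y-f(x_{-1})\|\le l\theta t+\theta t+\rho\le(l+2)\theta t.$$
Together with (3.3), this gives $\Delta_a(z,y)\le(a/b+(l+16)\theta)t<t$, although $z$ is $a$-blocked by $y$. □

We can now prove the metric form of the result.

THEOREM 3.4. *Let $K$ be a complete metric space, $U\subset K$ open, $f:K\to Y$ Lipschitz, $E\subset U$ negligible and $c>0$. Suppose that*

(i) *no point of $U\setminus\bar E$ is $c$-blocked;*

(ii) *$\displaystyle\limsup_{y\to0}\Delta_c(x,y)/\|y\|<1$ for each $x\in(U\cap\bar E)\setminus E$.*

*Then $f$ covers on $U$ at rate $c$.*

*Proof.* Multiplying $d$ by $c$ and enlarging $l$, we may assume $c=1$ and $l\ge1$. Let $S_0$ be the set of points of $U$ that are $a$-blocked for some $a<1$. By Proposition 2.4(c), we must show that $S_0$ is empty. Suppose not. The hypotheses and Proposition 2.4(a) give $S_0\subset E$. Let $s$ be as in Definition 2.1, and put $S=U\cap\bar S_0\subset U\cap\bar E$. This is a nonempty Baire space.

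By thickness, $S$ is the union of the sets
$$F_n=\{x\in S:\mathcal H^s_\infty(B[x,r])\ge r^s/n\text{ for }0<r\le1/n\}.$$
Some $F_n$ is dense in a nonempty set $S\cap V$, with $V\subset U$ open. Every ball $B[x,r]$ with $x\in S\cap V$ contains a ball of radius $r/2$ centred in $F_n$. With $\kappa=2^{-s}/n$, we obtain
$$\mathcal H^s_\infty(B[x,r])\ge\kappa r^s\qquad(x\in S\cap V,\ 0<r\le1/n).\tag{3.4}$$

Choose $z_1\in S_0\cap V$. It is $a_1$-blocked at a scale $\rho_1\le1/n$, where we may arrange that $\frac12\le a_1<1$ and $B[z_1,\rho_1]\subset V$. Fix numbers $a_1<a_2<\dots<1$. Let $\eta_k$ be the constant of Lemma 3.3 for $a=a_k$ and $b=a_{k+1}$, and put
$$\tau_k=\frac1{4k},\qquad\varepsilon_k=2^{-s-1}\eta_k\tau_k^s.$$
Cover $E$ by balls $A_j=B[e_j,r_j]$ with $r_j>0$ and $\sum r_j^s\le\varepsilon_1\rho_1^s$. This cover remains fixed. Write
$$w(x,r)=\sum\{r_j^s:A_j\cap B[x,r]\ne\varnothing\},\qquad\sigma(\rho)=\sum\{r_j^s:r_j<\rho\},$$
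and note that $\sigma(\rho)\to0$ as $\rho\downarrow0$.

We construct $z_k$ and $\rho_k$ such that $z_k$ is $a_k$-blocked at scale $\rho_k$ and
$$w(z_k,\rho_k)\le\varepsilon_k\rho_k^s,\qquad\rho_{k+1}\le\rho_k/4,\qquad B[z_{k+1},\rho_{k+1}]\subset B[z_k,4\tau_k\rho_k].\tag{3.5}$$
The requirements on $z_1$ and $\rho_1$ are met. Given $z_k$ and $\rho_k$, put $t=\tau_k\rho_k$. Then $z_k\in S_0\cap V$, and $z_k$ is $a_k$-blocked at scale $t$. For $0<\rho\le\eta_kt$, consider
$$O=\{x\in B[z_k,3t]:w(x,\rho)>\varepsilon_{k+1}\rho^s\}.$$
We cover $O$ by two families of balls of radii at least $\rho$.

The first family consists of the balls $B[e_j,2r_j]$ for which $r_j\ge\rho$ and $A_j$ meets $B[z_k,\rho_k]$. The sum of the $s$th powers of their radii is at most $2^s\varepsilon_k\rho_k^s=\eta_kt^s/2$.

Let $O'$ be the part of $O$ left uncovered. If $x\in O'$, then $B[x,\rho]\subset B[z_k,\rho_k]$, and so only balls $A_j$ with $r_j<\rho$ meet $B[x,\rho]$. Such an $A_j$ cannot meet both $B[x,\rho]$ and $B[x',\rho]$ when $d(x,x')>4\rho$. Consequently, a subset of $O'$ with mutual distances greater than $4\rho$ has at most $\sigma(\rho)/(\varepsilon_{k+1}\rho^s)$ points. The second family consists of the closed balls of radius $4\rho$ about the points of a maximal such subset. It covers $O'$, and the sum of the $s$th powers of its radii is at most $4^s\sigma(\rho)/\varepsilon_{k+1}$.

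Fix $\rho$ so small that this last quantity is at most $\eta_kt^s/2$. By (3.4) and Lemma 3.3, some $z_{k+1}\in B[z_k,3t]\setminus O$ is $a_{k+1}$-blocked at scale $\rho_{k+1}:=\rho$. This completes the inductive step.

The balls $B[z_k,\rho_k]$ are nested and shrink to a point $z\in S$. If $z$ belonged to some $A_j$, then (3.5) would give $r_j^s\le\varepsilon_k\rho_k^s$ for every $k$, which is impossible. Hence $z\in(U\cap\bar E)\setminus E$.

On the other hand, let $z_k$ be $a_k$-blocked by $y_k$, with $\|y_k\|=\rho_k$. Since $d(z,z_k)\le4\tau_k\rho_k$, Proposition 2.4(a) gives
$$\Delta_1(z,y_k)\ge\big(1-4(1+l)\tau_k\big)\|y_k\|.$$
As $y_k\to0$ and $\tau_k\to0$, this contradicts (ii). □

REMARK 3.5. For $E=\varnothing$ this is the criterion of [**10**, **12**]. The upper limit in (ii) need not be bounded away from $1$ as $x$ varies. Conversely, if $f$ covers on $U$ at rate $c$, then (i) and (ii) hold at every point with any smaller constant in place of $c$. Thus the exact covering rate can be computed while ignoring an arbitrary negligible set.

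There is a simpler companion for category, which needs no thickness.

THEOREM 3.6. *Theorem* 3.4 *remains true if negligibility is replaced by the following assumption: $E$ is meagre in $K$, and $f(E)$ is covered by countably many closed sets $N$ such that $N+[0,y]$ has empty interior for every $y\in Y$.*

*Proof.* Take $c=1$ and define $S_0$ and $S$ as above, supposing again that $S_0\ne\varnothing$. The sets
$$\{x\in S:\Delta_1(x,y)>(1-1/n)\|y\|\text{ for some }y\text{ with }0<\|y\|<1/n\}$$
are open in $S$ and contain $S_0$, so they are dense in $S$. By (ii), their intersection lies in $E$. Now $E$ is covered by countably many closed nowhere dense sets, each mapped into one of the sets $N$. By Baire's theorem one of them, say $C$ with $f(C)\subset N$, contains a nonempty set $S\cap V$, with $V\subset U$ open.

Take $z\in S_0\cap V$. It is $a$-blocked by some $y$, and we may assume $\frac12\le a<1$ and $B[z,3\|y\|]\subset V$. Fix $b\in(a,1)$ and let $\varepsilon>0$ be small. By Proposition 2.4(c), $f$ covers on $V\setminus C$ at rate $1$, so $f(B(z,\varepsilon))$ has an interior point. We can therefore choose $x\in B(z,\varepsilon)$ with $f(x)\notin N+[0,-y]$. The segment $[f(x),f(x)+y]$ is then at positive distance from $N$.

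Apply Lemma 3.1 to this segment with $c=b$, taking $\rho<\varepsilon$ and $2\rho$ less than that distance. The resulting point $x'$ lies in $V$. Alternative (ii) of the lemma is impossible, since it would give $x'\in S_0\cap V\subset C$ and hence $f(x')\in N$. Alternative (i) gives
$$\Delta_a(z,y)\le(a/b)\|y\|+(l+3)\varepsilon,$$
a contradiction for small $\varepsilon$. □

For example, if $Y$ is infinite-dimensional and compact subsets of $K$ have empty interior, Theorem 3.6 applies to every $\sigma$-compact $E$.

Condition (ii) of Theorem 3.4 is uniform in the direction of $y$, whereas hypotheses of Gâteaux type are not. To handle them we reduce to finite-dimensional targets. We shall use the following fact [**13**, Theorem 3.52]: if a continuous real function on an open convex subset of an Asplund space has all its Fréchet subgradients of norm at most $L$, then it is Lipschitz there with constant $L$. Here $p^*$ is a Fréchet subgradient of $\varphi$ at $p$ if $\varphi(p+h)\ge\varphi(p)+p^*(h)-o(\|h\|)$.

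THEOREM 3.7. *Let $K$, $U$, $f$ and $E$ be as in Theorem* 3.4. *Suppose that $f$ is weakly $(M,\gamma)$-steerable at each point of $U\setminus\bar E$, and $(M,\gamma)$-steerable at each point of $(U\cap\bar E)\setminus E$. Assume that one of the following holds:*

(a) *$Y$ is an Asplund space;*

(b) $\gamma=0$;

(c) *$E$ is closed in $U$.*

*Then $f$ covers on $U$ at rate $(1-\gamma)/M$.*

*Proof.* Put $c_0=(1-\gamma)/M$. Given $0<c<c_0$, choose $\varepsilon>0$ with $c(M+\varepsilon)+\gamma+2\varepsilon<1$. Weak steerability gives condition (i) of Theorem 3.4. In case (c), condition (ii) is vacuous. If $\dim Y<\infty$, steerability for the directions in a finite $\varepsilon$-net of $S_Y$ gives
$$\Delta_c(x,y)\le\big(c(M+\varepsilon)+\gamma+2\varepsilon\big)\|y\|$$
for all small $y$, and again (ii) holds. Letting $c\uparrow c_0$ proves the theorem in these two cases.

Now let $\dim Y=\infty$ and $E\ne\varnothing$. With $s$ as in Definition 2.1, put $m=\lceil s\rceil+1$. Then $E$ is also negligible for $m$-dimensional targets. Suppose that $z\in U$ is $a$-blocked by $y$, where $a<c_0$. We derive a contradiction in each of the cases (b) and (a).

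In case (b), let $\pi$ be a bounded projection of $Y$ onto an $m$-dimensional subspace $Y_0\ni y$. The metric
$$d'(x,x')=d(x,x')+a^{-1}\|(I-\pi)(f(x')-f(x))\|$$
is bi-Lipschitz equivalent to $d$. If $u\in S_{Y_0}$ and $\|f(x')-f(x)-tu\|\le\varepsilon t$, then
$$d'(x,x')\le d(x,x')+a^{-1}\|I-\pi\|\varepsilon t,\qquad\|\pi f(x')-\pi f(x)-tu\|\le\|\pi\|\varepsilon t.$$
Thus $\pi f:(K,d')\to Y_0$ satisfies the hypotheses with the constants $(M,0)$, and so it covers on $U$ at rate $c_0$. However, for $x'\in K$ and $h=f(x')-f(z)$,
$$a\,d'(z,x')+\|y-\pi h\|\ge a\,d(z,x')+\|y-h\|\ge\|y\|.$$
So $z$ is $a$-blocked for $\pi f$, contrary to Proposition 2.4(c).

In case (a), fix $b\in(a,c_0)$. Given $y^*\in S_{Y^*}$, choose a closed subspace $N\subset\ker y^*$ of codimension $m$ in $Y$, and let $Q:Y\to Y/N$ be the quotient map. Unit vectors of $Y/N$ have preimages of norm arbitrarily close to $1$, so $Qf$ satisfies the hypotheses with the same $M$ and $\gamma$. Hence $Qf$ covers on $U$ at rate $c_0$. Since $y^*$ induces a functional of norm $1$ on $Y/N$, we conclude that
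$$B(x,t)\subset U\ \Longrightarrow\ y^*(f(x')-f(x))\ge bt\ \text{ for some }x'\in B(x,t).\tag{3.6}$$

Let $\varphi=\Delta_a(z,\cdot)$, and choose $R>0$ with $B(z,2R)\subset U$. Let $p^*\ne0$ be a Fréchet subgradient of $\varphi$ at a point $p$ with $\|p\|<aR$. For small $t>0$, choose $x$ such that
$$a\,d(z,x)+\|f(z)+p-f(x)\|\le\varphi(p)+t^2.$$
Then $d(z,x)<R$, so (3.6) applies with $y^*=p^*/\|p^*\|$. With the resulting $x'$, put $h=f(x')-f(x)$. Then $\|h\|\le lt$. Using $x'$ in the infimum that defines $\varphi(p+h)$, we obtain
$$\varphi(p)+b\|p^*\|t-o(t)\le\varphi(p+h)\le\varphi(p)+t^2+at.$$
Hence $\|p^*\|\le a/b$, and $\varphi$ is Lipschitz with constant $a/b$ on $aRB_Y$. Since $\varphi(0)=0$, we get $\Delta_a(z,\tau y)<\tau\|y\|$ for small $\tau>0$. This contradicts Proposition 2.4(a). □

We now obtain the extension of the theorem of Bian and Webb.

THEOREM 3.8. *Let $K\subset X$ be closed, $x_0\in K$, $\delta>0$ and $U=K\cap B_X(x_0,\delta)$, and let $E\subset U$ be negligible. Let $\Omega$ be a neighbourhood of $K$, and let $f:\Omega\to Y$ be Lipschitz with constant $l$ on $\Omega\cap B_X(x_0,\delta)$. Let $M>0$ and $\alpha,\gamma\in[0,1)$ satisfy $\alpha Ml<1-\gamma$. Suppose that, at each $x\in U\setminus E$, $f$ has a $\gamma$-G inverse derivative $\Gamma(x)$ such that*

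(i) *$\|\Gamma(x)y\|\le M\|y\|$ for $y\in B_Y$;*

(ii) *$\Gamma(x)B_Y\subset C(x)+\alpha\Gamma(x)B_Y$, where $C(x)=T_K(x)$ if $x\notin\bar E$ and $C(x)=T_K^\flat(x)$ if $x\in\bar E$.*

*Assume also that $Y$ is Asplund, or that $\alpha=\gamma=0$, or that $E$ is closed in $U$. Then, with*
$$c=\frac{1-\gamma-\alpha Ml}{M(1+\alpha)},$$
*we have*
$$B_Y(f(x),cr)\subset f(K\cap B_X(x,r))\quad\text{whenever }x\in K,\ r>0,\ \|x-x_0\|+r\le\delta.\tag{3.7}$$
*Moreover, $f_K^{-1}(y)=\{x\in U:f(x)=y\}$ is pseudo-Lipschitz around $(f(x_0),x_0)$.*

*Proof.* Extend $f|_U$ by continuity to the complete space $\bar U$. The set $U$ is open in $\bar U$, and $E$ remains negligible.

Let $x\in U\setminus E$, $u\in S_Y$ and $0<\vartheta<1$, and put $z=\Gamma(x)(\vartheta u)$. By (i) and (ii), there is $v\in C(x)$ with
$$\|z-v\|\le\alpha M,\qquad\|v\|\le(1+\alpha)M.$$
There are points $x_t=x+tv+o(t)\in U$, along a sequence $t\downarrow0$ if $x\notin\bar E$, and for all small $t$ if $x\in\bar E$. For these points,
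$$\begin{aligned}\|f(x_t)-f(x)-tu\|&\le l\|x_t-x-tz\|+\|f(x+tz)-f(x)-t\vartheta u\|+(1-\vartheta)t\\&\le(\alpha Ml+\gamma+1-\vartheta)t+o(t).\end{aligned}$$
As $\vartheta$ is arbitrary, Theorem 3.7 applies with the constants $((1+\alpha)M,\ \gamma+\alpha Ml)$. This gives (3.7).

If $x\in K\cap B_X(x_0,\delta/2)$ and $\|y-f(x)\|<c\delta/2$, then (3.7) yields
$$\operatorname{dist}(x,f_K^{-1}(y))\le c^{-1}\|y-f(x)\|.$$
This implies the pseudo-Lipschitz property. □

REMARK 3.9. Taking $E=\varnothing$ and $x=x_0$ recovers [**3**, Theorem 3.2], in arbitrary Banach spaces and with the same radius. The extension is proper. On $K=X=Y=\mathbb C$, let
$$f(\zeta)=\zeta^2|\zeta|^{-1}e^{i\log|\zeta|},\qquad f(0)=0.$$
This mapping is Lipschitz, and away from $0$ its derivative has a uniformly bounded inverse. So Theorem 3.8 applies with $E=\{0\}$. As $t\downarrow0$, however, $f(tv)/t$ travels endlessly round the circle of radius $|v|$. Hence there is no $\gamma$-G inverse derivative at $0$ for any $\gamma<1$.

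For convex constraints and linear derivatives, no assumption on the geometry of $Y$ or on the topology of $E$ is needed.

COROLLARY 3.10. *Let $K$, $U$, $\Omega$ and the Lipschitz mapping $f$ be as in the first two sentences of Theorem* 3.8, *with $K$ convex. Let $E\subset U$ satisfy $\mathcal H^s(E)=0$, where $0<s\le\min\{\dim K,\dim Y-1\}$. Let $M>0$ and $0\le\gamma<1$. Suppose that, at each $x\in U\setminus E$, $f$ has a bounded linear Gâteaux derivative with*
$$B_Y\subset Df(x)\big(T_K(x)\cap MB_X\big)+\gamma B_Y.$$
*Then* (3.7) *holds with $c=(1-\gamma)/M$.*

*Proof.* By Remark 2.2, $E$ is negligible. Since $T_K(x)$ is a convex cone, iterating the inclusion shows that each $u\in S_Y$ can be approximated by vectors $Df(x)v$ with $v\in T_K(x)=T^\flat_K(x)$ and $\|v\|\le M/(1-\gamma)$. Choose $x_t=x+tv+o(t)\in K$. As $f$ is Lipschitz, $f(x_t)=f(x)+tDf(x)v+o(t)$. Thus $f$ is $(M/(1-\gamma),0)$-steerable at $x$, and Theorem 3.7(b) applies on $\bar U$. □

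The following remarks show that the conditions on $E$ and $K$ are needed.

REMARK 3.11. The dimension is sharp. Let $m\ge2$ and let $W\ne\{0\}$ be a Banach space. Take $K=X=\mathbb R^{m-1}\times W$ and $Y=\mathbb R^{m-1}\times\mathbb R$, with the sum norms, and put $f(\xi,w)=(\xi,\|w\|)$. Outside $E=\mathbb R^{m-1}\times\{0\}$, the mapping
$$\Gamma(\xi,w)(\zeta,\tau)=(\zeta,\tau w/\|w\|)$$
is a $0$-G inverse derivative with $M=1$. Nevertheless $f(0)$ is not an interior point of $f(X)$. The set $E$ is closed and has locally finite $\mathcal H^{m-1}$-measure. So we can neither allow $s>\dim Y-1$ nor replace zero measure by finite measure.

REMARK 3.12. The adjacent cone cannot be replaced by the contingent cone on $\bar E$. Let $K\subset\mathbb R^2$ be the von Koch curve, which is connected and hence $1$-thick. Let $f$ and $\Gamma(x)$ be the identity, let $\alpha=\gamma=0$, and put
$$E=\{x\in K:T_K(x)\ne\mathbb R^2\}.$$
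Since $f(K)$ has empty interior, it is enough to show that $\mathcal H^1(E)=0$.

Each point of $E$ is the vertex of an open truncated cone that misses $K$, and the cone can be taken to be a translate of a member of a fixed countable family. Points with the same cone lie locally on a rotated Lipschitz graph. So $E$ is covered by countably many such graphs $G$.

Suppose that $\mathcal H^1(K\cap G)>0$. Choose a density point $x$ of $K\cap G$ in $G$ at which $G$ has a tangent. Then there is a segment $I$ in the open unit disc, each point of which is a limit of points of $3^n(K-x)$ as $n\to\infty$. Inside the disc, these sets are covered by a bounded number of isometric copies of $K$. Passing to a subsequence, we find that finitely many isometric copies of $K$ cover $I$. By Baire's theorem $K$ contains a segment, which is false.

REMARK 3.13. Thickness cannot be omitted. Choose a countable set $E\subset\mathbb R^m\setminus\{0\}$, accumulating only at $0$, such that $\operatorname{dist}(y,E)=o(|y|)$ as $y\to0$. Let $K=E\cup\{0\}$ and let $f$ be the identity. Then $T_K^\flat(0)=\mathbb R^m$, so the pointwise hypotheses of Theorem 3.8 hold outside $E$. Yet $f(K)$ is countable.

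## 4. *Applications*

We first use Corollary 3.10 to study the control system
$$x'(t)=F(t,x(t),u(t)),\qquad t\in[0,T],\qquad x(0)=\xi,\tag{4.1}$$
with state space $Y$. The controls belong to a Banach space $Z$ of functions, and the admissible ones form a closed convex set $K\subset Z$. We assume that each $u\in Z$ determines a unique trajectory, and that the end-point mapping $\Phi(u)=x(T)$ is Lipschitz on bounded sets.

Call $u\in K$ *$M$-regular* if $\Phi$ has a bounded linear Gâteaux derivative at $u$ and
$$B_Y\subset\overline{D\Phi(u)\big(T_K(u)\cap MB_Z\big)}.$$
This is approximate constrained controllability of the linearization at $u$, with cost $M$. In [**3**, Theorem 4.4] controllability of the linearization is required at every nearby control. Here the linearization may even fail to exist on a dense set of controls.

THEOREM 4.1. *Let $u_0\in K$, $M>0$ and $0<\delta\le\infty$. Let $E$ be the set of controls $u\in K$ with $\|u-u_0\|<\delta$ that are not $M$-regular. Suppose that $\mathcal H^s(E)=0$ for some $s$ with $0<s\le\min\{\dim K,\dim Y-1\}$. When $K$ and $Y$ are infinite-dimensional, it suffices that $E$ have finite Hausdorff dimension. Then every state $y$ with $\|y-\Phi(u_0)\|<\delta/M$ is reached exactly by an admissible control within distance $\delta$ of $u_0$. In particular, if $\delta=\infty$, then* (4.1) *is exactly controllable with controls in $K$.*

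*Proof.* Choose a finite $\delta'\le\delta$ and $\gamma\in(0,1)$ such that $\|y-\Phi(u_0)\|<(1-\gamma)\delta'/M$. Every $M$-regular control satisfies the inclusion in Corollary 3.10 with this $\gamma$. Apply that corollary to $\Phi$ on the ball of radius $\delta'$ about $u_0$. □

The results have content even when $f$ is an inclusion. For a closed set $K\subset\mathbb R^m$ and $0\le\gamma<1$, define
$$P_\gamma=\Big\{x\in K:\limsup_{y\to0}\frac{\operatorname{dist}(x+y,K)}{|y|}>\gamma\Big\}.$$
When $\gamma$ is near $1$, these are points at which $K$ has holes of almost the largest possible size, at arbitrarily small scales.

THEOREM 4.2. *Let $m\ge2$, and let $K\subset\mathbb R^m$ be closed and $(m-1)$-thick at each of its points. Then $\mathcal H^{m-1}(P_\gamma\cap V)>0$ for every $\gamma\in[0,1)$ and every open set $V$ that meets the boundary of $K$.*

*Proof.* Otherwise $E=P_\gamma\cap V$ is negligible in $U=K\cap V$. Let $x\in U\setminus E$. Taking for $x'$ a point of $K$ nearest to $x+tu$, we see that the inclusion $K\to\mathbb R^m$ is $(1+\gamma,\gamma)$-steerable at $x$. By Theorem 3.7(a), every point of $U$ is then an interior point of $K$. This is impossible, since $V$ meets the boundary. □

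This may be compared with the theorem of Azzam [**2**] on boundary points accessible by John curves, which requires holes at all scales. Under uniform $(m-1)$-thickness, those points have positive content in every dimension below $m-1$, and the corresponding estimate fails in dimension $m-1$. For holes along a sequence of scales, Theorem 4.2 reaches dimension $m-1$.
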